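# Blind Radio Tomography Is Identifiable from Any Connected Road Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomographic any-to-any (A2A) path loss maps are built from two unknown functions: a spatial loss field (SLF), and a window that is constant on the ellipses whose foci are the two radios. Existing blind methods fit both through a non-convex problem, with no guarantee that the measurements determine either. We prove that they determine both. Let the radios move in any connected open subset of the plane that contains one unobstructed spot. Their path loss determines the window, and the SLF on the whole convex hull of that set, up to one scalar. The SLF and the transversal profile of the window may be arbitrary bounded functions of bounded support. The window is required to be analytic in the link length, as the standard models are. If the roads enclose the obstacles and have an exit, this requirement can be dropped and links of a single length suffice. Both results follow from the injectivity of a linear lifted problem. This also yields a convex online algorithm that converges almost surely, from any initialization, to the true map, including links between locations that no radio can visit.

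## I. Introduction

Vehicles and other devices that communicate directly need the path loss between two positions, neither of which is fixed. A planar A2A map is thus a function of four variables, and it can be measured only where radios can go, typically on roads. The tomographic model fills the gaps. It writes the shadowing of a link as the integral of an SLF, which describes the obstacles, against a window, which describes how much each location affects the link.

The usual windows are heuristic, so blind and hybrid methods learn the window together with the SLF. This raises a question that precedes any algorithm: can the data separate the two factors? If a blurred building seen through a narrow window looked like a sharp building seen through a wide one, even a perfect fit could produce a wrong image and wrong predictions. Road measurements make the question harder, since the radios never enter the region being imaged.

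We show that the elliptical geometry of the window removes every ambiguity except scale, however narrow the roads are.

### A. Prior Art

The tomographic model and its elliptical windows were developed in [2]–[4]. Romero, Lee and Giannakis [5] introduced blind radio tomography, in which the window is estimated from data. Our starting point is the online method of Gutierrez-Estevez, Kasparick, Cavalcante and Stańczak [1], which keeps the learned window near a physical model. Its guarantee is convergence to the set of stationary points of a non-convex objective. Its experiments suggest more, because buildings are reconstructed from road measurements alone. We know of no earlier identifiability theorem for the blind model.

Uniqueness is better understood when the integration rule is known. Moon [6], also motivated by radio tomography, inverts integrals over solid ellipsoids of known eccentricity with foci on a hyperplane. Other ellipsoidal transforms are treated in [7]. The general support theorem of [8] covers analytic families of surfaces, but its nondegeneracy hypotheses fail for our transform along the link itself.

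Our proofs use several known ideas. Lemma 2 is a form of the support theorem for light rays, studied by Boman and Quinto [9] and proved by Stefanov [10, Thm. 2.1]. Generating polynomial moments by differentiation is classical [11], [12], and is also used in [6]. Connections between confocal means, line integrals and differential equations go back to Ásgeirsson and John [13]. Lifting a bilinear problem is familiar from blind deconvolution [14], the stochastic gradient estimate is standard [15], and Lemma 3 is a variant of the ladder-moving arguments in [16].

### B. Contributions

1. We determine the null space of the lifted shadowing transform on every connected open set of links of one length that contains an unobstructed link, in every dimension $n\ge2$ (Proposition 1). The main tool is a factorization through the light ray transform, combined with a commutation identity that does not depend on the window.
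2. We prove identifiability on arbitrary connected open road networks with one unobstructed spot, and from a single link length on networks with an exit (Theorem 1).
3. We give a convex online algorithm that converges almost surely to the ground truth. The estimated A2A map converges uniformly over all links of bounded length in the plane (Theorem 2).
4. We show that uniqueness can fail without positive road width, without an unobstructed link, or without the elliptical structure.

### C. Paper Structure

Section II collects standard facts, and Section III states the problem. Section IV describes the algorithm. Section V contains the proofs, and Section VI the counterexamples.

## II. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $[a,b]$ for a segment, and $\operatorname{conv}$ for the convex hull. The expression $(u)_+^{-1/2}$ is zero for $u\le0$. Constants $C$ may change from line to line.

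**Fact 1** (Chow–Rashevskii theorem [17]). Suppose that a family of smooth vector fields on a connected manifold, together with its iterated Lie brackets, spans every tangent space. Then any two points are joined by finitely many arcs of integral curves of the family, run forward or backward.

**Fact 2** (Fenchel–Bunt theorem [18]). If $\mathcal U\subset\mathbb R^2$ is connected, every point of $\operatorname{conv}\mathcal U$ lies on a segment with both ends in $\mathcal U$.

**Fact 3** (Continuation principle [19]). If $h$ is continuous on $[0,1]^2$ and $h(\cdot,0)<0<h(\cdot,1)$, its zero set contains a compact connected set that meets both $\{0\}\times[0,1]$ and $\{1\}\times[0,1]$.

## III. System Model and Problem Statement

A *link* is a pair $g=(a,b)$ of distinct points of $\mathbb R^n$, $n\ge2$. We also describe it by its midpoint $m$, direction $e\in S^{n-1}$ and length $d=2c$, so that $a=m-ce$ and $b=m+ce$. The excess length of the path through $x$ is
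$$\tau_g(x)=|x-a|+|x-b|-d .$$
It vanishes exactly on $[a,b]$, and elsewhere it is smooth with nonzero gradient. It depends on $x$ and $m$ only through $x-m$.

The continuum form of the model in [1], [5] is
$$\mathrm{pl}(g)=\mathrm{pl}_0+10\delta\log_{10}(d/d_0)+s(g),\qquad s(g)=\int w(d,\tau_g(x))\,f(x)\,dx. \tag{1}$$
The reference distance $d_0$ is fixed. The window arguments in [1] are $\phi_1=d$ and $\phi_2=d+\tau$.

**Definition 1** (Admissible pair). Fix a compact set $\mathcal D$ and a number $\Lambda>0$. A pair $(w,f)$ of Borel functions is *admissible* if $f$ is bounded and vanishes outside $\mathcal D$, while $w(d,\tau)$ vanishes for $\tau>\Lambda$ and is bounded for $d$ in compact subsets of $(0,\infty)$. The window is *length-analytic* if $w(\cdot,\tau)$ is real analytic on $(0,\infty)$ for every $\tau$.

No sign condition and no regularity in $x$ or $\tau$ is imposed. The number $\Lambda$ is only an upper bound for the unknown extent of the window. The normalized elliptical and inverse area windows recalled in [1] are
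$$\frac{\mathbf 1\{\tau\le\eta/2\}}{\sqrt d}\qquad\text{and}\qquad\frac{4\cdot\mathbf 1\{\tau\le\eta/2\}}{\pi(d+\tau')\sqrt{\tau'(2d+\tau')}},\quad \tau'=\max(\tau,\nu),$$
where $\eta$ is the wavelength and $\nu>0$. Both are length-analytic. So is every finite Gaussian radial basis function (RBF) expansion in $(\phi_1,\phi_2)$, cut off at $\tau=\Lambda$.

The radios move in a connected open set $\mathcal U$, the *road network*. Links with both ends in $\mathcal U$ are *road links*. The problem is to recover $(w,f)$ from their path loss, up to the unavoidable substitution $(\lambda w,f/\lambda)$.

## IV. Online Path Loss Learning

### A. Addressing the Bilinear Structure

The shadowing is linear in the product $F^*(x,\tau,d)=f(x)w(d,\tau)$. Indeed, $s=RF^*$, where
$$RF(g)=\int F(x,\tau_g(x),d)\,dx. \tag{2}$$
We drop the requirement that $F$ be a product, which allows every location to have its own window. Section V shows that this larger linear model is still identifiable, so no rank constraint is needed.

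For the algorithm, let $n=2$. Let $\kappa$ be a continuous positive semidefinite kernel on $(0,\infty)$ with $\kappa(d,d)\le1$, whose reproducing kernel Hilbert space $\mathcal H_\kappa$ consists of real analytic functions. The Gaussian RBF is an example. With $d\mu=\tau^{-1/2}\,dx\,d\tau$ and $r>0$, put
$$\mathcal H=L^2(\mathcal D\times[0,\Lambda],\mu;\mathcal H_\kappa),\qquad \mathcal C=\{F\in\mathcal H:\|F(x,\tau,\cdot)\|_\kappa\le r\text{ a.e.}\}.$$

### B. Algorithmic Solution

At stage $j$, cut $\mathcal D$ along the dyadic grid of side $2^{-j}$ and divide $[0,\Lambda]$ into $2^j$ equal intervals. This partitions $\mathcal D\times[0,\Lambda]$ into cells $Q$, of which we discard the null ones. Let $P_j$ denote $\mu$-averaging over the cells, and let $\mathcal C_j=P_j\mathcal C\subset\mathcal C$.

If $F$ is constant on cells, then $RF(g)=\langle F,\psi_j(g)\rangle_{\mathcal H}$, where
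$$\psi_j(g)\big|_Q=\frac{\ell_Q(g)}{\mu(Q)}\,\kappa(d,\cdot),\qquad \ell_Q(g)=|\{x:(x,\tau_g(x))\in Q\}| .$$
The projection $\Pi$ onto $\mathcal C$ rescales each cell value to norm at most $r$. As in [1], the input is a stream of links $g_t$ with noisy shadowing values $\hat s_t$.

> **Algorithm 1** (Lifted online algorithm)
>
> **Input:** any $F\in\mathcal C_1$, for instance one obtained from a physical model.
>
> **For** $j=1,2,\dots$
>
> 1. For each of the next $8^j$ measurements, update
> $$F\leftarrow\Pi\Big[F-4^{-j}\Big(\big(RF(g_t)-\hat s_t\big)\psi_j(g_t)+F/j\Big)\Big]. \tag{3}$$
> 2. Let $\bar F_j$ be the average of the $8^j$ values of $F$ preceding these updates.
> 3. Output a best approximation $f_j(x)w_j(d,\tau)$ of $\bar F_j$ in $\mathcal H$ by a product, and the map $s_j=R(f_jw_j)$.

### C. Complexity

Suppose there are $P$ pixels and $B$ intervals, and $\dim\mathcal H_\kappa=N$. Given the areas $\ell_Q$, one update takes $O(PBN)$ time and memory. For an infinite-dimensional kernel, cell values are stored as kernel expansions in the observed lengths. Step 3 computes one leading singular pair per stage.

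## V. Identifiability and Convergence Analysis

We first treat links of one length, then pass between lengths, and finally analyze the algorithm. Through Proposition 2, the dimension $n\ge2$ is arbitrary.

**Definition 2** (Clear link, visible set). A link $g$ is *clear of* a compact set $K\subset\mathbb R^n\times[0,\infty)$ if $\tau_g(x)>\tau$ for all $(x,\tau)\in K$. It is *clear* if this holds for $K=\mathcal D\times[0,\Lambda]$. The *visible set* of a family $\mathcal L$ of links is
$$\mathcal V(\mathcal L)=\{(x,\tau):\tau>\tau_g(x)\text{ for some }g\in\mathcal L\}.$$

Being clear of $K$ is an open condition. If $x$ lies on a link of $\mathcal L$, then $\{x\}\times(0,\infty)\subset\mathcal V(\mathcal L)$. For fixed $(e,d)$, the map
$$(x,m)\mapsto(x,\tau_g(x)) \tag{4}$$
is a submersion wherever $\tau_g(x)>0$. In particular, changing $F$ on a null set of points $(x,\tau)$ changes $RF$ only on a null set of links.

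### A. Links of One Length

Fix $d=2c>0$, omit it from the notation, and identify links with points $(m,e)\in\mathbb R^n\times S^{n-1}$. Call a compactly supported Borel function $F(x,\tau)$ *$x$-smooth* if it is $C^\infty$ in $x$ and its $x$-derivatives of each order, including zero, are bounded. Write $\rho(z)=\sqrt{1-z^2}$.

**Lemma 1.** *To every $x$-smooth $F$ one can associate a function $H_F(y,\rho)\in C^\infty(\mathbb R^n\times\mathbb R)$ with the following properties.*

*(i) (Factorization) For every link,*
$$RF(g)=\int_{-1}^1H_F(m+zce,\rho(z))\,dz. \tag{5}$$

*(ii) (Locality) If $F$ vanishes outside $K$ and $g$ is clear of $K$, the integrand in (5) vanishes for every $z$.*

*(iii) (Commutation) For $\rho>0$ and $l=1,\dots,n$,*
$$\Delta_y\big(H_{x_lF}-y_lH_F\big)=\partial_{y_l}\big(\rho\partial_\rho-n+1\big)H_F. \tag{6}$$

*Proof.* Let $k(\omega)=(1-|\omega|^2)_+^{-1/2}$. For $u\in C_c^\infty(\mathbb R^n)$, define the smooth function
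$$W_u(y,t)=t^{n-1}\int k(\omega)\,u(y+t\omega)\,d\omega .$$
For $t>0$, it equals $\int(t^2-|x-y|^2)_+^{-1/2}u(x)\,dx$. Put $A(\beta)=\sqrt{\beta^2+c^2}$ and $F_\beta=F(\cdot,2A(\beta)-d)$, and set
$$H_F(y,\rho)=\frac1\pi\int_0^\infty\partial_\alpha\big[A(\alpha)\,W_{F_\beta}(y,\alpha\rho)\big]_{\alpha=\beta}\,d\beta. \tag{7}$$
Only a bounded range of $\beta$ contributes. Every $(y,\rho)$-derivative of the integrand is locally bounded, uniformly in $\beta$. Hence $H_F$ is smooth.

(i) The set $E_\beta=\{\tau_g\le2A(\beta)-d\}$ is the solid ellipsoid with semi-axes $A=A(\beta),\beta,\dots,\beta$. Write $x-m=x_\parallel e+x_\perp$ with $x_\perp\perp e$. Completing the square gives
$$\beta^2\rho(z)^2-|x-m-zce|^2=\beta^2\Big(1-\frac{x_\parallel^2}{A^2}-\frac{|x_\perp|^2}{\beta^2}\Big)-A^2\Big(z-\frac{cx_\parallel}{A^2}\Big)^2. \tag{8}$$
The left side can be positive only for $|z|<1$. Moreover, $\int_{\mathbb R}(q-A^2z^2)_+^{-1/2}dz$ equals $\pi/A$ if $q>0$ and zero otherwise. Fubini's theorem therefore gives
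$$\int_{E_\beta}u\,dx=\frac{A(\beta)}{\pi}\int_{-1}^1W_u\big(m+zce,\beta\rho(z)\big)\,dz. \tag{9}$$
The surfaces $\partial E_\beta$, $\beta>0$, foliate the complement of $[a,b]$. By the coarea formula,
$$RF(g)=\int_0^\infty\partial_\alpha\Big[\int_{E_\alpha}F_\beta\,dx\Big]_{\alpha=\beta}d\beta .$$
Substituting (9) proves (5).

(ii) By (8), the closed ball with center $m+zce$ and radius $\beta\rho(z)$ lies in $E_\beta$. The integrand of (7) involves only $F_\beta$ and its gradient on this ball. Since $g$ is clear of $K$, the function $F_\beta$ vanishes near $E_\beta$.

(iii) For $t>0$, the operator $u\mapsto W_u(\cdot,t)$ has the smooth radial Fourier multiplier $S=t^{n-1}\hat k(t\xi)$. Radial symmetry and scaling give
$$|\xi|^2\partial_{\xi_l}S=\xi_l\,(\xi\cdot\nabla_\xi S)=\xi_l(t\partial_t-n+1)S .$$
The Fourier transform of $W_{x_lu}-y_lW_u$ is $-\mathrm i(\partial_{\xi_l}S)\hat u$. Consequently,
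$$\Delta_y(W_{x_lu}-y_lW_u)=\partial_{y_l}(t\partial_t-n+1)W_u .$$
Under $t=\alpha\rho$, the operator $t\partial_t$ becomes $\rho\partial_\rho$, which does not involve $\alpha$. The identity thus survives multiplication by $A(\alpha)$, differentiation in $\alpha$ and integration in $\beta$. This proves (6). ∎

The right side of (5) integrates along light rays, with $z$ as time. The next lemma is essentially [10, Thm. 2.1]. We give an elementary proof of the form needed here.

**Lemma 2.** *Let $h(y,z)$ and $\nabla_yh$ be continuous on $\mathbb R^n\times[-1,1]$. Let $\mathcal L\subset\mathbb R^n\times S^{n-1}$ be open and connected, and suppose that $\int_{-1}^1h(m+zce,z)\,dz=0$ on $\mathcal L$. If the integrand vanishes identically for all links in a nonempty open subset of $\mathcal L$, then it does so for all links in $\mathcal L$.*

*Proof.* Let $\mathcal O$ be the interior of the set of links in $\mathcal L$ whose integrand vanishes identically. Fix $\zeta\in\{-2,2\}$ and use the coordinates $(p,e)$, where $p=m+\zeta ce$ is a pivot outside the link. For integers $i\ge0$, define
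$$M_i(p,e)=\int_{-1}^1(z-\zeta)^{-i}\,h\big(p+(z-\zeta)ce,z\big)\,dz .$$
Differentiating in $e$ along a vector $v\perp e$ gives
$$D_eM_{i+1}[v]=c\,v\cdot\nabla_pM_i. \tag{10}$$

Let $(p_0,e_0)\in\mathcal O$, and let $\Gamma$ be a compact arc in the sphere starting at $e_0$, with $\{p_0\}\times\Gamma\subset\mathcal L$. Choose an open set $\mathcal P\ni p_0$ and a connected open set $\Omega\supset\Gamma$ such that $\mathcal P\times\Omega\subset\mathcal L$ and $\mathcal P\times\{e_0\}\subset\mathcal O$.

On $\mathcal P\times\Omega$ we have $M_0=0$. If $M_i=0$ there, (10) shows that $M_{i+1}$ is independent of $e$. It vanishes at $e_0$, so it vanishes throughout. Thus all $M_i$ vanish on $\mathcal P\times\Omega$. Polynomials in $1/(z-\zeta)$ are dense in $C[-1,1]$, so $\mathcal P\times\Omega\subset\mathcal O$.

It follows that $\mathcal O$ is invariant under swinging a link about either pivot within $\mathcal L$. In the coordinates $(m,e)$, these motions include the flows of
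$$(\pm2c\,v_e,\;v_e),\qquad v_e=v-(v\cdot e)e,\quad v\in\mathbb R^n .$$
Linear combinations give the fields $(0,v_e)$ and $(v_e,0)$, which span every direction except $(e,0)$. At a point where $v\perp e$ and $|v|=1$, their bracket is $(-e,0)$. Fact 1 yields $\mathcal O=\mathcal L$. ∎

We can now describe the null space of $R$.

**Proposition 1.** *Let $F(x,\tau)$ be a bounded Borel function vanishing outside a compact set $K$. Let $\mathcal L$ be a connected open set of links of length $d$ that contains a link $g_0$ clear of $K$. Then*
$$RF=0\text{ a.e. on }\mathcal L\quad\Longleftrightarrow\quad F=0\text{ a.e. on }\mathcal V(\mathcal L).$$

*Proof.* If $g\in\mathcal L$ and $\tau_g(x)>0$, a small translation of $g$ decreases $\tau_g(x)$. Hence $(x,\tau_g(x))\in\mathcal V(\mathcal L)$, which proves the implication from right to left.

For the converse, suppose first that $F$ is $x$-smooth. By (5), $RF$ is continuous, so it vanishes everywhere on $\mathcal L$. Lemma 1(ii) applies to all links near $g_0$. Lemma 2, with $h(y,z)=H_F(y,\rho(z))$, then shows that $G=F$ satisfies
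$$H_G(m+zce,\rho(z))=0\qquad\text{for all }(m,e)\in\mathcal L,\ z\in[-1,1]. \tag{11}$$

We claim that if an $x$-smooth $G$ vanishing outside $K$ satisfies (11), then so does $x_lG$. Consider
$$\mathcal Y=\{(m+zce,\rho(z)):(m,e)\in\mathcal L,\ 0<|z|<1\}.$$
This set is open, because $(m,z)\mapsto(m+zce,\rho(z))$ is a local diffeomorphism for fixed $e$ and $0<|z|<1$. Since $H_G=0$ on $\mathcal Y$, identity (6) gives $\Delta_yH_{x_lG}=0$ on $\mathcal Y$.

Fix $z$ with $0<|z|<1$. The function $H_{x_lG}(\cdot,\rho(z))$ is then harmonic on the connected open set $\{m+zce:(m,e)\in\mathcal L\}$. By Lemma 1(ii), it vanishes on the open subset coming from links near $g_0$. Harmonic functions are analytic, so it vanishes on the whole set. Continuity covers $z=0,\pm1$, and the claim follows.

By induction and (5), $R(qF)=0$ on $\mathcal L$ for every monomial $q(x)$. For each $g\in\mathcal L$, the bounded, compactly supported function $x\mapsto F(x,\tau_g(x))$ therefore has no nonzero moment. Hence
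$$F(x,\tau_g(x))=0\quad\text{for a.e. }x. \tag{12}$$

Let $(x_0,\tau_0)\in K\cap\mathcal V(\mathcal L)$. The function $g\mapsto\tau_g(x_0)$ exceeds $\tau_0$ at $g_0$ and is below $\tau_0$ somewhere in $\mathcal L$. By connectedness it equals $\tau_0>0$ at some link of $\mathcal L$. There (4) is a submersion, so (12) and Fubini's theorem show that $F=0$ a.e. near $(x_0,\tau_0)$. This settles the $x$-smooth case.

In general, let $F_\epsilon=\chi_\epsilon*F$ be a mollification in $x$ only. It is $x$-smooth, and
$$RF_\epsilon(m,e)=\int\chi_\epsilon(y)\,RF(m-y,e)\,dy .$$
Take a connected open set $\mathcal L'\ni g_0$ with compact closure in $\mathcal L$. For small $\epsilon$, the link $g_0$ is clear of the support of $F_\epsilon$, and $RF_\epsilon=0$ a.e. on $\mathcal L'$. Thus $F_\epsilon=0$ a.e. on $\mathcal V(\mathcal L')$. Since $F_\epsilon\to F$ in $L^1$, the same holds for $F$. Countably many such sets $\mathcal L'$ cover $\mathcal L$. ∎

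### B. Links of All Lengths

On a narrow ring road, the long links may all be obstructed. Length-analyticity lets us reach them from short links.

**Proposition 2.** *Let $F(x,\tau,d)$ be Borel, zero for $(x,\tau)\notin\mathcal D\times[0,\Lambda]$, and bounded for $d$ in compact sets. Suppose that $F(x,\tau,\cdot)$ is real analytic on $(0,\infty)$ for every $(x,\tau)$. Let $\mathcal L$ be a connected open set in the space of all links that contains a clear link. If $RF=0$ a.e. on $\mathcal L$, then $F(x,\tau,\cdot)\equiv0$ for a.e. $(x,\tau)\in\mathcal V(\mathcal L)$.*

*Proof.* Let $K$ be the essential support of the indicator of $\{(x,\tau):F(x,\tau,\cdot)\not\equiv0\}$. It is compact, and we may assume that $F$ vanishes outside it. The links of $\mathcal L$ that are clear of $K$ form a nonempty open set. We show that this set is closed in $\mathcal L$. It is then all of $\mathcal L$, so $K\cap\mathcal V(\mathcal L)=\emptyset$, as required.

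Suppose that $g^*=(m^*,e^*,d^*)\in\mathcal L$ is a limit of links clear of $K$, but that $\tau_0\ge\tau_{g^*}(x_0)$ for some $(x_0,\tau_0)\in K$. Choose a connected open set $\mathcal N\ni(m^*,e^*)$ and an open interval $I\ni d^*$ with $\mathcal N\times I\subset\mathcal L$. After shrinking $I$, there is a neighborhood $O$ of $(x_0,\tau_0)$ such that
$$O\cap\{\tau>0\}\subset\mathcal V(\mathcal N\times\{d\})\qquad\text{for all }d\in I. \tag{13}$$
To see this, distinguish two cases.

- If $\tau_0>0$, then $g^*$ or a small translate $g$ of it satisfies $\tau_g(x_0)<\tau_0$. This strict inequality persists for nearby $(x,\tau,d)$.
- If $\tau_0=0$, then $x_0=m^*+zd^*e^*/2$ for some $|z|\le1$. For $(x,d)$ near $(x_0,d^*)$, the link $(x-zde^*/2,\,e^*,\,d)$ belongs to $\mathcal N\times\{d\}$ and passes through $x$.

The set $\mathcal N\times I$ contains a nonempty open set of links clear of $K$. Hence Proposition 1 applies to $\mathcal N\times\{d\}$ for a.e. $d$ in a subinterval of $I$. By (13), $F(\cdot,\cdot,d)=0$ a.e. on $O$ for these $d$.

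By Fubini's theorem, for a.e. $(x,\tau)\in O$ the analytic function $F(x,\tau,\cdot)$ vanishes on a set of positive measure, and so vanishes identically. This contradicts $(x_0,\tau_0)\in K$. ∎

To dispense with analyticity, we need links of one length that sweep the obstacles. From now on $n=2$. A closed path *encloses* $x$ if it avoids $x$ and has nonzero winding number about $x$.

**Lemma 3.** *Suppose that $x\in\mathcal D$ is enclosed by a closed path in $\mathcal U$ of diameter less than $d$, and that $\mathcal U$ contains a point at distance greater than $2d+\Lambda$ from $\mathcal D$. Then some connected component of the road links of length $d$ contains both a clear link and a link through $x$.*

*Proof.* The point $x$ lies in the convex hull of the loop, so the loop stays within distance $d$ of $\mathcal D$. Since $\mathcal U\setminus\{x\}$ is connected, it contains a path $p:[0,T]\to\mathcal U\setminus\{x\}$ from the base point of the loop to the distant point. Let $T_0\in(0,T)$ be the first time at which its distance from $\mathcal D$ equals $d+\Lambda$.

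Extend $p$ to $[-N,T]$ by first running through the loop $N$ times. Let $\vartheta$ be a continuous argument of $p-x$. The number $M=\max_{[0,T]}|\vartheta-\vartheta(0)|$ does not depend on $N$, so we may choose $N$ with $2\pi N>3M+2\pi$.

Consider $|p(u)-p(v)|$ on the quadrilateral $-N\le u\le T_0$, $u\le v\le T$. It is zero on the side $v=u$ and exceeds $d$ on the side $v=T$. By Fact 3, it equals $d$ on a connected set joining the sides $u=-N$ and $u=T_0$. The corresponding links $(p(u),p(v))$ lie in one component. Those with $u=T_0$ are clear, because $\tau_g(y)\ge2|y-p(T_0)|-2d\ge2\Lambda$ for $y\in\mathcal D$.

At $u=T_0$ we have $|\vartheta(v)-\vartheta(u)|\le2M$. At $u=-N$, the diameter bound forces $v>0$, so $|\vartheta(v)-\vartheta(u)|\ge2\pi N-M$. Somewhere on the connected set, $\vartheta(v)-\vartheta(u)$ is therefore an odd multiple of $\pi$. That link passes through $x$. ∎

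The following theorem is our main result.

**Theorem 1** (Identifiability). *Let $\mathcal U\subset\mathbb R^2$ be open and connected. Consider two models (1), with admissible pairs $(w,f)$ and $(\tilde w,\tilde f)$ and possibly different parameters $(\mathrm{pl}_0,\delta)$.*

*(i) (Arbitrary network) Suppose that:*

- *$\mathcal U$ contains a point at distance greater than $\Lambda/2$ from $\mathcal D$;*
- *both windows are length-analytic;*
- *neither $w$ nor $f|_{\operatorname{conv}\mathcal U}$ is a.e. zero.*

*If the path losses agree on a.e. road link, then the parameters agree, and there is $\lambda\ne0$ such that*
$$\tilde w(d,\cdot)=\lambda w(d,\cdot)\ \text{ a.e., for every }d>0,\qquad \tilde f=f/\lambda\ \text{ a.e. on }\operatorname{conv}\mathcal U .$$
*If also $\mathcal D\subset\operatorname{conv}\mathcal U$, the two A2A maps agree on every link in the plane.*

*(ii) (Arbitrary window, one length) Fix $d>0$ and suppose that:*

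- *every point of $\mathcal D$ is enclosed by a closed path in $\mathcal U$ of diameter less than $d$;*
- *$\mathcal U$ contains a point at distance greater than $2d+\Lambda$ from $\mathcal D$;*
- *neither $w(d,\cdot)$ nor $f$ is a.e. zero.*

*If the path losses agree on a.e. road link of length $d$, then $\tilde w(d,\cdot)=\lambda w(d,\cdot)$ and $\tilde f=f/\lambda$ a.e., for some $\lambda\ne0$.*

*Proof.* Put $F=fw-\tilde f\tilde w$.

(i) Let $y$ be the given point. As $a,b\to y$, the function $\tau_g$ tends uniformly to $2|\cdot-y|$, whose minimum on $\mathcal D$ exceeds $\Lambda$. All links with both ends near $y$ are thus clear. Both shadowings vanish on these links, and their lengths fill an interval. The parameters $(\mathrm{pl}_0,\delta)$ therefore agree, and $RF=0$ on a.e. road link.

The set of road links is $\mathcal U\times\mathcal U$ with its diagonal removed. It is connected, since the diagonal has codimension two. By Fact 2, its visible set contains $\operatorname{conv}\mathcal U\times(0,\infty)$. Proposition 2 gives
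$$f(x)\,w(\cdot,\tau)=\tilde f(x)\,\tilde w(\cdot,\tau)\quad\text{for a.e. }(x,\tau)\in\operatorname{conv}\mathcal U\times(0,\infty). \tag{14}$$
Choose $x_0$ with $f(x_0)\ne0$ at which (14) holds for a.e. $\tau$. Then $\tilde f(x_0)\ne0$, and $\tilde w=\lambda w$ with $\lambda=f(x_0)/\tilde f(x_0)$. Substituting in (14) gives $f=\lambda\tilde f$. The last assertion follows from (1).

(ii) Lemma 3 supplies an open set of clear road links of length $d$, so the distance terms in (1) agree at this length. Apply Proposition 1 to each of the countably many components of road links of length $d$ that contain a clear link. By Lemma 3, their visible sets cover $\mathcal D\times(0,\infty)$. Hence $F(\cdot,\cdot,d)=0$ a.e., and we conclude as in (i). ∎

For $\Lambda=\eta/2$, the free spot in (i) needs a radius just above a quarter wavelength. Unknown obstacles outside $\operatorname{conv}\mathcal U$ do not affect uniqueness inside it. The same proof gives (i) in any dimension, with the convex hull replaced by the union of the road links. Part (ii) applies to two vehicles that keep a fixed distance from each other.

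### C. Convergence of the Online Algorithm

**Assumption 1.** The network $\mathcal U$ is bounded, open and connected. It contains a point at distance greater than $\Lambda/2$ from $\mathcal D$, and $\mathcal D\subset\operatorname{conv}\mathcal U$.

**Assumption 2.** The pairs $(g_t,\hat s_t)$ are i.i.d., with $\mathbb E[\hat s_t\mid g_t]=s(g_t)$ and $\mathbb E\hat s_t^2<\infty$. The link $g_t$ takes values in $\mathcal U\times\mathcal U$, where it has a bounded, a.e. positive density.

**Assumption 3.** The product $F^*=fw$ belongs to $\mathcal C$, and $\|F^*-P_jF^*\|_{\mathcal H}^2=o(1/j)$.

The approximation condition is mild. The error decays geometrically if $f$ and $\tau\mapsto w(\cdot,\tau)\in\mathcal H_\kappa$ are piecewise Hölder, with jumps along finitely many rectifiable curves and at finitely many points, respectively. A known factor such as $d^{-1/2}$ can be divided out of the measurements beforehand.

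**Theorem 2** (Global convergence). *Under Assumptions 1–3, the following hold for every initialization.*

*(i) $\|\bar F_j-F^*\|_{\mathcal H}\to0$ almost surely.*

*(ii) Almost surely, $f_jw_j\to fw$ in $\mathcal H$, and for every $d_{\max}<\infty$,*
$$\sup_{a,b\in\mathbb R^2,\ 0<|a-b|\le d_{\max}}|s_j(a,b)-s(a,b)|\longrightarrow0 .$$

*(iii) Suppose that $\dim\mathcal H_\kappa<\infty$ and $F^*\in\mathcal C_j$ for some $j$. Run (3) on this fixed grid, without the term $F/j$ and with step size $\gamma_t=(\log t)/t$. Then the iterates satisfy $\mathbb E\|F_t-F^*\|_{\mathcal H}^2=O((\log t)/t)$.*

*Proof.* Norms without a subscript are those of $\mathcal H$. The ellipse $\{\tau_g\le\tau\}$ has area
$$V_d(\tau)=\tfrac\pi4(d+\tau)\sqrt{\tau(2d+\tau)},$$
and $V_d'(\tau)\le C\tau^{-1/2}$ for $\tau\le\Lambda$ and $d\le d_{\max}$. For $\varphi\ge0$ supported in $[0,\Lambda]$, it follows that
$$\int\varphi(\tau_g(x))\,dx\le C\int_0^\Lambda\varphi(\tau)\,\tau^{-1/2}d\tau. \tag{15}$$
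The same bound holds when we integrate in $m$ instead of $x$. The Cauchy–Schwarz inequality in (2), the boundedness of $\mathcal U$ and Assumption 2 then give
$$\|RF\|_{\rm d}^2:=\mathbb E_g|RF(g)|^2\le C\|F\|^2. \tag{16}$$
Also, $\ell_Q/\mu(Q)\le\Lambda^{-1/2}2^j$ and $\sum_Q\ell_Q\le|\mathcal D|$. Thus $\|\psi_j(g)\|^2\le C2^j$.

(i) Define
$$J_j(F)=\tfrac12\|R(F-F^*)\|_{\rm d}^2+\tfrac1{2j}\|F\|^2,$$
and let $G_j$ be its minimizer on $\mathcal C_j$. The direction in (3) is a conditionally unbiased gradient of $J_j$ on $P_j\mathcal H$, with conditional second moment at most $C2^j$. By convexity and the non-expansiveness of $\Pi$, the iterates of stage $j$ satisfy
$$\mathbb E\|F_{t+1}-G_j\|^2\le\mathbb E\|F_t-G_j\|^2-2\cdot4^{-j}\,\mathbb E[J_j(F_t)-J_j(G_j)]+C8^{-j}.$$
Sum over the $8^j$ steps and use the boundedness of $\mathcal C$ and Jensen's inequality. The nonnegative gap $\Delta_j=J_j(\bar F_j)-J_j(G_j)$ then satisfies $\mathbb E\Delta_j\le C2^{-j}$. Therefore $\sum_jj\Delta_j<\infty$ almost surely.

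On this event, comparison with $P_jF^*\in\mathcal C_j$, together with (16) and Assumption 3, yields
$$j\,\|R(\bar F_j-F^*)\|_{\rm d}^2+\|\bar F_j\|^2\le\|F^*\|^2+o(1). \tag{17}$$
Let $F\in\mathcal C$ be a weak limit point of $(\bar F_j)$. By (16) and (17), $R(F-F^*)=0$ on a.e. road link. The difference $F-F^*$ has a bounded representative with values in $\mathcal H_\kappa$, so it is analytic in $d$. Proposition 2 applies to the road links as in Theorem 1(i), and gives $F=F^*$.

Hence $\bar F_j\to F^*$ weakly. Since (17) also gives $\limsup\|\bar F_j\|\le\|F^*\|$, the convergence is strong.

(ii) Because $F^*$ is itself a product, $\|f_jw_j-F^*\|\le2\|\bar F_j-F^*\|$. For any product $u(x)v(d,\tau)$, the Cauchy–Schwarz inequality and (15) give $|R(uv)(g)|\le C\|uv\|$ on every link of length at most $d_{\max}$. The difference $f_jw_j-F^*$ has rank at most two, so its singular value decomposition writes it as a sum of two orthogonal products. Consequently,
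$$|s_j(g)-s(g)|\le C\|\bar F_j-F^*\|$$
on all these links.

(iii) By Proposition 2, the quadratic form $\|RF\|_{\rm d}^2$ is positive definite on the finite-dimensional space $P_j\mathcal H$. Let $\theta>0$ be its smallest eigenvalue. With $\varepsilon_t=\mathbb E\|F_t-F^*\|^2$, non-expansiveness gives
$$\varepsilon_{t+1}\le(1-2\theta\gamma_t)\,\varepsilon_t+C\gamma_t^2 .$$
Choose $t_0$ such that $\theta\log t\ge1$ and $2\theta\gamma_t\le1$ for $t\ge t_0$, and put $C'=\max(C/\theta,\varepsilon_{t_0}/\gamma_{t_0})$. If $\varepsilon_t\le C'\gamma_t$ for some $t\ge t_0$, then
$$\varepsilon_{t+1}\le C'\gamma_t(1-\theta\gamma_t)\le C'\gamma_t(1-1/t)\le C'\gamma_{t+1}.$$
The claim follows by induction. ∎

## VI. Evaluation of the Hypotheses

### A. Roads of Zero Width

Radios on a straight line cannot distinguish an SLF from its mirror image, even when the window is known. The set of links in Propositions 1 and 2 therefore cannot be an arbitrary connected set.

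Radios on a circle around the area do not suffice for general windows either. Take $w\ge0$ and two non-proportional radial SLFs $f,\tilde f$. Let both lie between positive constants on a concentric disc and vanish outside it. Their shadowings on the circle, computed with $w$, are functions $s_f(d)$ and $s_{\tilde f}(d)$ of the length alone. Put $\tilde w=w\,s_f/s_{\tilde f}$, reading the ratio as one where it is undefined. Then $(\tilde w,\tilde f)$ is admissible and produces the same data as $(w,f)$.

### B. No Clear Link

Let $\mathcal U$ be bounded, and let $f=1$ on a disc containing the ellipses $\{\tau_g\le\Lambda\}$ of all road links. The windows $\mathbf 1\{\tau\le\tau_0\}/V_d(\tau_0)$, for $0<\tau_0\le\Lambda$, are length-analytic, and all give $s=1$ on the road links. The free spot in Theorem 1(i) thus cannot be omitted.

### C. Non-Elliptical Windows

Suppose that the window could be any function $k_d$ carried rigidly with the link. For a radial blur $\chi$, the pairs $(k_d*\chi,f)$ and $(k_d,f*\chi)$ would give the same shadowing on every link. Even complete data would then fail to identify the SLF.

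## VII. Conclusions

Within the tomographic model, road measurements determine both the window and the SLF up to scale. They do so through an injective linear transform, so a convex online method can recover the true A2A map, including its values away from the roads.

The results assume that (1) holds exactly in the mean. We have not obtained a rate in the nonparametric setting or estimated the grid-dependent constant in Theorem 2(iii), and narrow roads may be badly conditioned. We also leave open whether Theorem 1(i) has a counterpart without length-analyticity on networks that have no exit.
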